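# About the Guarded Breadth-First Restricted Chase Termination: Decidable for All Instances, Undecidable for One

Claude

*Autonomous unpublished manuscript*

**Abstract.** Whether the restricted chase terminates depends on the order of rule applications. The theory mostly quantifies over all fair orders, while rule engines typically work in rounds and apply a rule to all its matches at once. We show that all-instances termination of the round-based chase is decidable for constant-free multi-head guarded, and even frontier-guarded, rules under every periodic schedule of rounds. This covers the breadth-first and round-robin chases and their Datalog-first versions. In contrast, termination on a *given* database is undecidable for one fixed set of single-head guarded rules, whichever fair schedule of rounds is used. For multi-head linear rules and periodic schedules, this second problem is decidable too.

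## 1 Introduction

The *chase* takes a database and a set of existential rules, and adds atoms until the rules are satisfied. If it stops, the result is a finite universal model, which can be used for data exchange, query answering and query containment (Fagin et al. 2005; Deutsch, Nash, and Remmel 2008).

The *restricted* chase applies a rule only when the required witnesses are missing. So whether it stops depends on the order in which it works.

### 1.1 The Chase in Rounds

Most of the literature lets an adversary choose this order, one application at a time, subject to fairness. Implementations usually have much less freedom. They evaluate a rule body as a join and process all its matches together (Benedikt et al. 2017; Urbani et al. 2018). We call such a batch a *round*. The *breadth-first* chase evaluates every rule in every round, and the *round-robin* chase takes the rules in turn. Their *Datalog-first* versions also saturate the Datalog rules between rounds.

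Rounds change the termination question, as this variant of an example by Leclère et al. (2019) shows.

**Example 1.** Consider the rules
$$R(x,y)\to U(y),\qquad U(y)\to\exists z\,R(y,z),\qquad R(x,y)\to R(y,y).$$
Start from $R(a,b)$, apply the three rules in this order, and repeat on the atom created by the second rule. This derivation is fair and infinite. But the breadth-first chase stops on every database. For a null $y$, the atoms $U(y)$ and $R(y,y)$ arrive in the same round, so the second rule is never applied to a null. ∎

### 1.2 What Is Known About Termination

All-instances termination is undecidable in general (Gogacz and Marcinkowski 2014). For fair restricted derivations it is $\Pi^1_1$-complete (Carral et al. 2025). It can be undecidable even in a class with decidable query answering (Larroque and Manière 2026).

For guarded rules the known results are positive. Termination of the semi-oblivious chase is decidable on all instances and on a given one (Calautti, Gottlob, and Pieris 2015; 2022). Termination of the core chase on a given instance is decidable (Hernich 2012).

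Termination of all fair restricted derivations on all instances is decidable for single-head linear rules (Leclère et al. 2019), and for single-head guarded and single-head sticky rules (Gogacz, Marcinkowski, and Pieris 2023). Gerlach et al. (2025), whose paper is our starting point, proved it for multi-head linear rules and conjectured it for multi-head guarded ones.

Less is known about rounds. Leclère et al. (2019) note that their procedure for single-head linear rules can be confined to breadth-first derivations. Delivorias et al. (2021) decide whether a *given* number of breadth-first rounds always suffices. We know of no earlier decision procedure for round-based termination of guarded rules, or of multi-head linear rules.

### 1.3 Time. Why Are Rounds Hard?

Gerlach et al. reduce their problem to Monadic Second Order Logic (MSOL) on trees. They identify the obstacle for guarded rules as the need to order events that happen far apart in the chase. With rounds, this order is decided by comparing lengths of derivations.

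**Example 2.** Run the rules
$$G(x)\to\exists y\,R(x,y)\wedge G(y),\qquad M(x)\wedge R(x,y)\to M'(y),\qquad M'(x)\to M(x)$$
breadth-first from $\{G(a),M(a)\}$. The $n$-th null is created in round $n$ and is marked by $M$ in round $2n+1$. ∎

The mark falls further and further behind, so its delay can store a number. Whether a rule is applied depends on whether its body or its head becomes true first, so such numbers can also be tested. We will see that this suffices to simulate counter machines. Consequently, no effective translation into MSOL on trees can express termination on a given database.

### 1.4 Our Contribution

All our rules are constant-free. We prove three results.

- All-instances termination is **decidable** for multi-head frontier-guarded rules and any periodic schedule of rounds. When it holds, the result of the chase has size linear in the database (Theorem 7).
- Termination on a given database is **undecidable** for a fixed set of single-head guarded rules. One reduction works for all fair schedules of rounds, periodic or not (Theorem 8).
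- For multi-head linear rules and periodic schedules, termination on a given database is decidable (Theorem 9).

Thus, for guarded rules and a given database, the breadth-first restricted chase has undecidable termination although it lies between two variants with decidable termination, the semi-oblivious chase and the core chase.

The first two results are compatible because a delayed signal can simply be left out of a database, and then behaves like an infinite counter. We show that if the chase diverges on some database, then such omissions lead to one on which it diverges periodically.

We do not address the conjecture of Gerlach et al. itself, which concerns all fair derivations.

**Organization.** Sections 2 and 3 fix the notions. Section 4 states the theorems and outlines the proof of Theorem 7, whose three parts occupy Sections 5–7. Section 8 proves Theorems 8 and 9.

## 2 Preliminaries

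An *instance* is a set of atoms over constants and nulls. A *database* is a finite instance without nulls. We write $\mathrm{adom}(I)$ for the set of terms of $I$. A *homomorphism* is any map on terms that sends atoms to atoms. It need not fix constants.

A *rule* is a constant-free formula $\Phi(\bar x,\bar y)\to\exists\bar z\,\Psi(\bar y,\bar z)$. Its *body* $\Phi$ and *head* $\Psi$ are nonempty conjunctions of atoms, and their common variables $\bar y$ form its *frontier*. A rule is:

- *Datalog* if $\bar z$ is empty;
- *single-head* if $\Psi$ is one atom, and *linear* if $\Phi$ is one atom;
- *guarded* if some body atom contains all body variables;
- *frontier-guarded* if some body atom, called the *guard*, contains the frontier.

Rule sets $\mathcal T$ are finite, and instances use only the predicates of $\mathcal T$. For a set $\Delta$ of Datalog rules, $\mathrm{cl}_\Delta(I)$ is the least superset of $I$ closed under $\Delta$.

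The proof of Theorem 7 uses one external result.

**Fact 3** (Baget, Leclère, Mugnier, and Salvat 2011). *Given a database $D$, a set $\mathcal T$ of frontier-guarded rules and a Boolean conjunctive query, possibly with constants, it is decidable whether $D$ and $\mathcal T$ entail the query.*

## 3 Triggers, Schedules and Runs

**Definition 4 (Triggers).** A *trigger* is a pair $\pi=(\rho,h)$, where $h$ maps the frontier of the rule $\rho$ to constants and nulls. We call the image of $h$ the *frontier of $\pi$*.

- $\pi$ is *in* $I$ if $h$ extends to a homomorphism from the body of $\rho$ to $I$.
- $\pi$ is *blocked* in $I$ if $h$ extends to a homomorphism from the head of $\rho$ to $I$. The images of the existential variables are then called *witnesses*.
- $\mathrm{out}(\pi)$ is the head of $\rho$, with $h$ applied and each existential variable $z$ replaced by a null $z_\pi$.
- $\mathrm{bag}(\pi)$ lists the distinct terms of $\mathrm{out}(\pi)$ in order of first occurrence.

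Nulls are thus Skolem terms (Marnette 2009), and body matches that agree on the frontier count as one trigger. For a map $f$ on terms, we write $f(\pi)$ for $(\rho,f\circ h)$.

**Definition 5 (Schedules).** A *schedule* is a sequence $\sigma=(S_n,\Delta_n)_{n\ge1}$, where $S_n,\Delta_n\subseteq\mathcal T$ and $\Delta_n$ contains only Datalog rules. It is *fair* if every rule is in $S_n\cup\Delta_n$ for infinitely many $n$. It is *periodic* if it repeats one finite word, by which it is then given.

In round $n$ the rules of $S_n$ are evaluated once, and then those of $\Delta_n$ are saturated. The breadth-first schedule repeats $(\mathcal T,\emptyset)$. Round-robin repeats $(\{\rho_1\},\emptyset)\cdots(\{\rho_m\},\emptyset)$. For the Datalog-first versions, begin the period with a round in which $S_n=\emptyset$, and put all Datalog rules into every $\Delta_n$.

**Definition 6 (Runs).** A *$\sigma$-run* from $D$ is a sequence $I_0=D,I_1,\dots$ with
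$$I_n=\mathrm{cl}_{\Delta_n}(I'_n),\qquad I'_n=I_{n-1}\cup\bigcup_{\pi\in X_n}\mathrm{out}(\pi),$$
where the sets $X_n$ of *applied* triggers satisfy:

- **(R1)** each $\pi\in X_n$ has its rule in $S_n$, is in $I_{n-1}$, and is not blocked in $I_{n-1}$;
- **(R2)** each trigger in $I_{n-1}$ whose rule is in $S_n$ is blocked in $I'_n$.

The run is *finite* if its *result* $\bigcup_n I_n$ is finite.

This leaves some freedom inside a round. The *eager* run applies every trigger allowed by (R1). A *sequential* run goes through these triggers in some order and skips those that have become blocked meanwhile. By Lemma 14, Theorems 7 and 9 give the same answers whether one considers all runs, all sequential runs, or only the eager one.

## 4 Stating the Main Theorems

**Theorem 7 (Main Theorem).** *Given a set $\mathcal T$ of multi-head frontier-guarded rules and a periodic schedule $\sigma$, it is decidable whether all $\sigma$-runs from all databases are finite. If they are, one can compute $C$ such that the result of every $\sigma$-run from a database $D$ has at most $C\cdot|D|$ atoms.*

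**Theorem 8.** *There are a set of single-head guarded rules, a computable sequence of databases $D_0,D_1,\dots$ and an undecidable set $H\subseteq\mathbb N$ with the following property. For every fair schedule $\sigma$ and every $\sigma$-run from $D_e$, the run is finite if and only if $e\in H$.*

**Theorem 9.** *Given a set of multi-head linear rules, a periodic schedule $\sigma$ and a database $D$, it is decidable whether all $\sigma$-runs from $D$ are finite.*

### 4.1 Overview of the Proof of Theorem 7

In Section 5 we replace databases by *feeds*, whose facts may arrive late. We replace runs by *chains* of triggers in a chase that ignores blocking. The First Main Lemma shows that this does not change the all-instances question.

In Section 6 we describe a position on a chain by its *profile*. It records, for each small query, how many rounds remain until the query becomes true. The Second Main Lemma says that the profile determines how the chain can continue. A chain that repeats a profile can therefore be continued forever.

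There are infinitely many profiles, so repetitions are not guaranteed. In Section 7 we show that large delays can be made infinite by withholding late facts. An induction on the number of finite delays gives the Third Main Lemma: chains of a computable length exist only if infinite ones do. This induction is modelled on the argument of Rackoff (1978) for vector addition systems.

**Until the end of Section 7, we fix a frontier-guarded $\mathcal T$ and a schedule $\sigma$ with period $P$.** We discard the rules that $\sigma$ never mentions. We also fix $w\ge1$ that bounds all arities and the number of variables in each rule.

## 5 Feeds and Chains

**Definition 10 (Feeds).** A *feed* with *start* $s\ge 0$ is a sequence $(F_n)_{n\ge s}$ of databases, all but finitely many of them empty. We say that $F_n$ is *delivered* in round $n$. The *timed chase* of the feed is given by $A_s=F_s$ and, for $n>s$,
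$$A_n=\mathrm{cl}_{\Delta_n}\Big(A_{n-1}\cup F_n\cup\bigcup\{\mathrm{out}(\pi):\pi\text{ is due in round }n\}\Big).$$
Here $\pi$ is *due* in round $n$ if it is in $A_{n-1}$ and its rule is in $S_n$. It is *live* in round $n$ if, in addition, it is not blocked in $A_{n-1}$.

We regard a database $D$ as the feed with start $0$ whose only delivery is $F_0=D$. Shifting a feed by a multiple of $P$ just shifts its timed chase.

A null $z_\pi$ enters the timed chase only together with $\mathrm{out}(\pi)$. So for a due trigger $\pi$, either $\mathrm{out}(\pi)\subseteq A_{n-1}$ or all the nulls $z_\pi$ are new. For a live trigger they are new.

**Observation 11.** *Let $J$ be closed under $\Delta_n$. Let $f:A_{n-1}\to J$ be a homomorphism such that $f(\pi)$ is blocked in $J$ for every $\pi$ due in round $n$. Suppose that $F_n=\emptyset$, or that $f$ fixes constants and $F_n\subseteq J$. Then $f$ extends to a homomorphism $A_n\to J$ that fixes the new constants. New nulls $z_\pi$ may be sent to any witnesses for $f(\pi)$.*

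*Proof.* Different triggers create different nulls, so the choices do not conflict. A homomorphism into an instance closed under $\Delta_n$ is also a homomorphism from the $\Delta_n$-closure of its domain. ∎

The next lemma says that the extra atoms of the timed chase are invisible to a run. It plays the role that mixed derivations play for Gerlach et al. (2025). With rounds, a standard retraction argument is enough.

**Lemma 12.** *Suppose nothing is delivered after round $m\ge s$. Let $I_m=A_m$, and let $I_{m+1},I_{m+2},\dots$ be obtained as in Definition 6. For $n>m$, a trigger whose frontier lies in $\mathrm{adom}(I_{n-1})$ satisfies the conditions of (R1) in round $n$ if and only if it is live in round $n$.*

*Proof.* Clearly $I_n\subseteq A_n$. We construct homomorphisms $r_n:A_n\to I_n$ that are the identity on $\mathrm{adom}(I_n)$, starting with the identity $r_m$.

Suppose we have $r_{n-1}$. A trigger with frontier in $\mathrm{adom}(I_{n-1})$ is then in $I_{n-1}$ exactly when it is in $A_{n-1}$, and likewise for being blocked. This proves the claim for round $n$.

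If $\pi$ is due in round $n$, then $r_{n-1}(\pi)$ is in $I_{n-1}$, so it is blocked in $I_n$ by (R2). Observation 11 now gives $r_n$. The triggers in $X_n$ are live, so their nulls are new, and we send these nulls to themselves. ∎

**Definition 13 (Chains).** A *position* in a feed is a pair $(n,\bar t)$, where $\bar t$ is a tuple of at most $w$ distinct terms of $A_n$. If $\pi$ is live in a round $n'>n$ and its frontier lies in $\bar t$, there is a *step* from $(n,\bar t)$ to $(n',\mathrm{bag}(\pi))$, of *duration* $n'-n$.

A *chain* is a sequence of consecutive steps. Its *length* is the number of steps, and its *duration* is the sum of their durations.

**Lemma 14 (First Main Lemma).**

1. *For a database $D$ the following are equivalent: some run from $D$ is infinite; the eager run is infinite; some sequential run is infinite; the feed $D$ has an infinite chain beginning in round $0$.*
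2. *If some feed has an infinite chain, then some run from some database is infinite.*
3. *If no feed has a chain of length $N$, then the result of every run from a database $D$ has at most $C\cdot|D|$ atoms, where $C$ is computable from $\mathcal T$ and $N$.*

*Proof.* **From chains to runs.** Let $(n_i,\bar t_i)_{i\ge0}$ be an infinite chain with triggers $\pi_1,\pi_2,\dots$. Choose a multiple $m\ge n_0$ of $P$ after which nothing is delivered. For claim 1, take $m=0$. Continue from $I_m=A_m$, either eagerly or sequentially with the trigger of the chain first in its round.

Let $i$ be the last index with $n_i\le m$, so that $\bar t_i$ lies in $\mathrm{adom}(I_m)$. By Lemma 12, $\pi_{i+1}$ is applied in round $n_{i+1}$. This puts $\bar t_{i+1}$ into the run, so $\pi_{i+2}$ is applied, and so on. Each application adds an atom. Renaming the nulls of $A_m$ to constants and shifting by $m$ gives an infinite run from a database.

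**From runs to chains.** Given a run from $D$, we build a forest of positions of the feed $D$. Each atom of $D$ gives a root $(0,\bar t)$, where $\bar t$ lists its terms. Each $\pi\in X_n$ gives a node $(n,\mathrm{bag}(\pi))$.

The terms of every atom of $I_n$ lie in the tuple of one node of round at most $n$. This is clear for $D$ and for outputs of applied triggers. An atom added by the closure only has terms of the image of a guard, which was present before it.

So the frontier of $\pi\in X_n$ lies in the tuple of a node of an earlier round. Make this node the parent of the node of $\pi$. By Lemma 12, all branches are chains.

Each trigger is applied at most once, so a node has at most $|\mathcal T|\cdot w^w$ children. Each tuple carries at most $w^w$ atoms per predicate. Claim 3 follows. If the run is infinite, König's lemma gives an infinite branch, which completes claim 1. ∎

## 6 Profiles

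A *query* is a nonempty set of atoms over the variables $x_1,\dots,x_w,y_1,\dots,y_w$. Let $d$ be the number of queries. For $\bar t=(t_1,\dots,t_k)$, we write $I\models q(\bar t)$ if $q$ mentions no $x_i$ with $i>k$ and has a homomorphism to $I$ that sends each $x_i$ to $t_i$.

Describing a tuple by the small queries it satisfies is a standard technique for guarded classes (Calì, Gottlob, and Kifer 2013; Baget, Mugnier, Rudolph, and Thomazo 2011). We also record when the queries become true.

**Definition 15 (Profiles).** The *delay* of $q$ at a position $(n,\bar t)$ is the least $j\ge0$ with $A_{n+j}\models q(\bar t)$, or $\infty$ if there is none. The *profile* of the position consists of $n\bmod P$, the length of $\bar t$, and the delays of all queries.

Fix constants $c_1,\dots,c_w$. Let $\hat q$ be the database obtained from $q$ by replacing each $x_i$ with $c_i$ and each $y_i$ with a constant reserved for $q$ and $i$.

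**Definition 16 (Canonical feeds).** Let $p$ be the profile of $(n,\bar t)$ and let $r=n\bmod P$. The *canonical feed* of $p$ starts in round $r$ and delivers $\hat q$ in round $r+j$, for every query $q$ of finite delay $j$. Its *origin* is $(r,\bar c)$, where $\bar c=(c_1,\dots,c_{|\bar t|})$.

The origin is a position: every $t_i$ occurs in an atom of $A_n$, so $x_i$ occurs in a query of delay $0$.

**Lemma 17 (Second Main Lemma).** *Let $(n,\bar t)$ have profile $p$. Then the origin of the canonical feed of $p$ has profile $p$. Moreover, for all $j$ and $p'$, there is a step of duration $j$ from $(n,\bar t)$ to a position of profile $p'$ if and only if there is such a step from the origin.*

Shift the canonical feed so that it starts in round $n$. Let $(B_m)$ be its timed chase, and let $(A_m)$ be the timed chase containing $(n,\bar t)$.

### 6.1 Proof of Lemma 17. The Easy Part

Define a map $g$ with $g(\bar c)=\bar t$. On the constants reserved for a query $q$ of finite delay $j$, let $g$ follow a match of $q(\bar t)$ in $A_{n+j}$. On nulls, put $g(z_\pi)=z_{g(\pi)}$.

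By induction, $g(B_m)\subseteq A_m$ for all $m\ge n$. Indeed, $g$ sends the deliveries of round $m$ into $A_m$, sends due triggers to due triggers, and commutes with $\mathrm{out}$. Conversely, if $A_m\models q(\bar t)$, then $\hat q$ has been delivered by round $m$. Hence
$$A_m\models q(\bar t)\iff B_m\models q(\bar c)\qquad\text{for all }q\text{ and all }m\ge n.\tag{1}$$
So the origin has profile $p$.

Triggers $\pi'$ with frontier in $\bar c$ correspond bijectively to triggers $\pi=g(\pi')$ with frontier in $\bar t$. That $\pi$ is in $A_m$, and that it is blocked there, are both statements of the form $A_m\models q(\bar t)$. By (1), $\pi$ is live in a round $n'>n$ exactly when $\pi'$ is.

Fix such live $\pi,\pi'$ and their round $n'$. Put $\bar u=\mathrm{bag}(\pi)$ and $\bar u'=\mathrm{bag}(\pi')$. It remains to show that
$$A_m\models q(\bar u)\iff B_m\models q(\bar u')\qquad\text{for all }q\text{ and all }m\ge n'.\tag{2}$$
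The implication from right to left follows from $g(\bar u')=\bar u$.

### 6.2 Proof of Lemma 17. The Harder Part

For $m\ge n$, let $U_m$ be the disjoint union of $A_m$ and $B_m$, with each $t_i$ identified with $c_i$. We call $A_m$ and $B_m$ the *sides* of $U_m$, and the identified terms *shared*.

**Claim.** *Let $e$ be a homomorphism from a finite set $\varphi$ of atoms over variables to $U_m$. Choose a side, and suppose that $e$ sends at most $w$ variables outside it. Then $\varphi$ has a homomorphism into the chosen side that agrees with $e$ on all other variables.*

Let $\varphi'$ consist of the atoms that $e$ does not send into the chosen side, and assume it is nonempty. These atoms go to the other side. So each of their variables goes either to a shared term or outside the chosen side.

Write $x_i$ for the variables sent to the $i$-th shared term, and distinct $y_i$ for the others. This turns $\varphi'$ into a query that holds on the other side. By (1), it also holds on the chosen side. Use that match for the variables that were sent outside. They do not occur in $\varphi\setminus\varphi'$, so the Claim follows.

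Now take a trigger in $U_m$. Apply the Claim to its body, choosing a side that contains the image of its guard. The frontier does not move, so the trigger is in that side. For $m>n$ we conclude:

- $U_m$ is closed under $\Delta_m$, since both sides are;
- every trigger in $U_{m-1}$ whose rule is in $S_m$ is blocked in $U_m$, since it is due on one side.

These two facts let us extend the inclusion $A_{n'-1}\to U_{n'-1}$ round by round, using Observation 11, to homomorphisms $f_m:A_m\to U_m$ that fix constants. In round $n'$ the nulls of $\pi$ are new, and we choose the nulls of $\pi'$ as their witnesses. Then $f_m(\bar u)=\bar u'$ for all $m\ge n'$.

So $A_m\models q(\bar u)$ implies $U_m\models q(\bar u')$. In such a match only the variables $y_i$ can go outside $B_m$, and the Claim gives $B_m\models q(\bar u')$. This proves (2). ∎

Applying the lemma one step at a time, we get:

**Corollary 18.** *If two positions, possibly of different feeds, have the same profile, then every chain from one can be copied to a chain from the other, with the same profiles and durations. In particular, if a chain repeats a profile, then an infinite chain begins at its first position.*

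## 7 Withholding Late Facts

**Lemma 19 (Third Main Lemma).** *It is decidable whether some feed has an infinite chain. One can compute $N$ such that, if none does, then no feed has a chain of length $N$.*

Together with Lemma 14, this proves Theorem 7.

The *lag* of a position is its largest finite delay, or $0$ if it has none. Its *weight* is the number of queries with finite delay, so it is at most $d$.

### 7.1 Lags Grow Slowly

**Observation 20.** *Suppose nothing is delivered after round $m$, and $\bar t$ lies in $\mathrm{adom}(A_m)$. Then $q(\bar t)$ holds in $\bigcup_n A_n$ if and only if it is entailed by $\mathcal T$ and $A_m$, with the terms of $A_m$ read as constants. By Fact 3, this is decidable.*

*Proof.* Since $\sigma$ is periodic and mentions every rule, $\bigcup_n A_n$ is a model of $\mathcal T$. By Observation 11, it maps into every model containing $A_m$ by a homomorphism that is the identity on $A_m$. ∎

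To *cut* a feed at round $\ell$, where $\ell$ is at least its start, is to delete all deliveries after round $\ell$.

**Lemma 21.** *One can compute $K\ge1$ such that:*

1. *if a canonical feed with start $r$ is cut at $\ell$, and its origin then has lag $\lambda$, then $r+\lambda\le\ell+K$;*
2. *if a step in any feed leads from round $n$ and lag $\lambda$ to round $n'$ and lag $\lambda'$, then $n'+\lambda'\le n+\lambda+K$.*

*Proof.* A *seed* is a feed with start $s<P$ that delivers a union of some of the sets $\hat q$ in round $s$, and nothing later. There are finitely many seeds. The *test tuples* of a seed are the tuples $(c_1,\dots,c_k)$ whose entries occur in it, and the bags of all triggers in its timed chase whose frontier lies in such a tuple.

Using Observation 20, we can list the test tuples $\bar u$ and decide which statements $q(\bar u)$ ever become true. We then run each timed chase until all of them are true. Let $K\ge 1$ bound the number of rounds this takes.

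Now consider a canonical feed cut at $\ell$, with timed chase $(B_m)$. Let $(C_m)$ be the timed chase of the feed that starts in round $\ell$ and delivers the same facts all at once. This feed is a shifted seed.

We have $C_m\subseteq B_m$ for $m\ge\ell$. Also $\bigcup_m B_m\subseteq\bigcup_m C_m$, since the latter contains all deliveries and the output of every trigger in it. So, for a test tuple $\bar u$, every $q(\bar u)$ that ever holds in $(B_m)$ holds in $B_{\ell+K}$. This gives claim 1.

For claim 2, Lemma 17 lets us assume that the step begins at the origin of a canonical feed. Nothing is delivered there after $\ell=n+\lambda$. If $\pi$ is the trigger of the step, then $\mathrm{bag}(\pi)$ is a test tuple. Every query that ever holds of it thus holds by round $\ell+K$. One such query describes $\mathrm{out}(\pi)$, and it first holds in round $n'$ because $\pi$ is live. Hence $n'+\lambda'\le\ell+K$. ∎

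**Observation 22.** *Consider a chain from the origin of a canonical feed, with positions in rounds $n_0<\dots<n_j$. Let $\ell\ge n_0$, and suppose nothing is delivered in any round $n$ with $\ell<n\le n_j$. After the feed is cut at $\ell$:*

- *the chain is still a chain;*
- *no delay at any of its positions is smaller than before;*
- *the new lag $\lambda_i$ of its $i$-th position satisfies $n_i+\lambda_i\le\ell+(i+1)K$.*

*Proof.* The cut leaves the timed chase unchanged up to round $n_j$, and can only remove atoms afterwards. The inequality follows from Lemma 21, applied in the cut feed. ∎

### 7.2 Sprints

For $0\le k\le d$, put $\gamma_k=2^{d-k}(d+2)K$. Put $L_0=1$ and, for $1\le k\le d$,
$$M_k=\gamma_{k-1}L_{k-1}+(L_{k-1}+1)K,\qquad R_k=P(w+1)(M_k+2)^d,\qquad L_k=4R_kL_{k-1}.$$
There are at most $R_k$ profiles of lag at most $M_k$. Finally, let $N=(d+1)L_d$.

**Definition 23.** A *$k$-sprint* is a chain, in any feed, of length $L_k$ and duration at most $\gamma_kL_k$, all of whose positions have weight at most $k$.

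**Lemma 24.** *If some feed has a chain of length $N$, then a $d$-sprint exists.*

*Proof.* By Corollary 18, we may assume that the chain begins at the origin of a canonical feed. This feed delivers in at most $d$ rounds. So its time axis splits into at most $d+1$ intervals, each with no delivery after its first round.

The chain has $(d+1)L_d+1$ positions. Hence some interval, beginning in round $\ell$ say, contains $L_d+1$ consecutive ones. By Observation 22, the last of these lies in a round at most
$$\ell+(N+1)K\le\ell+(d+2)KL_d=\ell+\gamma_dL_d.$$
These positions form a $d$-sprint. ∎

**Lemma 25.** *If no feed has an infinite chain, then no $k$-sprint exists for any $k\le d$.*

*Proof.* There is no $0$-sprint, since at the position reached by a step with trigger $\pi$, the query describing $\mathrm{out}(\pi)$ has delay $0$. So it suffices to turn a $k$-sprint, for $k\ge1$, into a $(k-1)$-sprint.

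By Corollary 18, the profiles on a $k$-sprint are pairwise distinct. At most $R_k$ of its positions therefore have lag at most $M_k$.

Split the sprint into $4R_k$ consecutive blocks of length $L_{k-1}$. Each position belongs to at most two blocks. So in at least $2R_k$ blocks, every position has lag greater than $M_k$. One of these blocks has duration at most
$$\frac{\gamma_kL_k}{2R_k}=\gamma_{k-1}L_{k-1}.$$

Copy this block to the canonical feed of its first profile, and cut that feed at the round $\ell$ of the block's last position. By Observation 22, the block remains a chain, and its $i$-th position now has lag at most
$$(\ell-n_i)+(i+1)K\le\gamma_{k-1}L_{k-1}+(L_{k-1}+1)K=M_k.$$

Before the cut, each position of the block had a query with finite delay greater than $M_k$. That delay has not decreased, but all finite delays are now at most $M_k$. So it has become infinite. Delays that were infinite remain so. Every weight has thus dropped, and the block is a $(k-1)$-sprint. ∎

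### 7.3 The Decision Procedure

By Lemmas 24 and 25, three statements are equivalent: some feed has an infinite chain; some feed has a chain of length $N$; a $d$-sprint exists.

A $d$-sprint can be copied to a canonical feed, which can then be cut at the last round of the sprint. So it suffices to inspect the feeds that start before round $P$ and deliver only sets $\hat q$, each at most once and at most $\gamma_dL_d$ rounds after the start. There are finitely many such feeds.

For each of them, we compute $\gamma_dL_d$ rounds of the timed chase and look for a chain of length $L_d$. No profiles have to be computed here, because every weight is at most $d$. This proves Lemma 19 and Theorem 7. ∎

## 8 Termination on a Given Database

### 8.1 Linear Rules: Proof of Theorem 9

We first show that the positions $(n,\bar t)$ of the feed $D$ have only finitely many profiles. If $q$ has finite delay at $(n,\bar t)$, then $A_n$ and $\mathcal T$ entail $q(\bar t)$, by Observation 20. With linear rules, every derived atom descends from a single initial atom. So $q(\bar t)$ is already entailed by $\mathcal T$ and some $J\subseteq A_n$ with $|J|\le|q|$.

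Read the terms of $J$ as constants and start its timed chase in round $n$. This chase maps into $(A_m)$ round by round, so the delay is at most the time it needs to satisfy $q(\bar t)$. Up to renaming, there are finitely many choices of $J$, $\bar t$, $q$ and $n\bmod P$. Hence the finite delays are bounded.

Profiles are computable by Observation 20. Run two searches in parallel. One computes the eager run until a whole period adds nothing. The other looks for a chain from round $0$ that repeats a profile. By Lemma 14(1) and Corollary 18, the first succeeds exactly when all runs are finite, and the second exactly when some run is infinite. ∎

### 8.2 Guarded Rules: The Construction

We turn to Theorem 8. A *two-counter machine* has finitely many states and transitions $\delta=(q,\mathit{op},i,q')$, where $i\in\{1,2\}$. The operation *inc* adds one to counter $i$. The operation *dec* subtracts one, and is enabled only if the counter is positive. The operation *zero* changes nothing, and is enabled only if the counter is $0$.

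Fix a machine that has at most one enabled transition in each configuration, and for which halting from a given configuration is undecidable (Minsky 1967).

We send three signals along a growing network. Counter $i$ is the time by which signal $i$ trails signal $0$. Related encodings are used for timed and weighted automata (Alur and Dill 1994; Almagor, Boker, and Kupferman 2011). Wrong transitions are blocked using a term on which all atoms hold, as in the emergency brake of Krötzsch, Marx, and Rudolph (2019).

The main difficulty is that a schedule could favour one signal over another. We prevent this by making every signal, at every move, wait for *all* the rules in the same order.

**The gadget.** We define a conjunction $\Gamma(\bar x,s,\bar y)$. The tuple $\bar x$ has an *input* $x_{q,j}$ for each state $q$ and each $j\in\{0,1,2\}$. The tuple $\bar y$ consists of an *idle* variable $o$, the *cells*, and a *decoy* $v^\circ$ for each cell $v$.

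For each transition $\delta=(q,\mathit{op},i,q')$, the cells include a *gate* $g_\delta$, three *outputs* $u_{\delta,0},u_{\delta,1},u_{\delta,2}$ and, unless the operation is *inc*, a *brake* $b_\delta$. Each of these is reached from one input by a path of $\mathsf{Wire}$ atoms. The inner vertices of the path are further cells, private to it. The sources and lengths of the paths are:

| $\mathit{op}$ | path to $g_\delta$ | path to $b_\delta$ | path from $x_{q,j}$ to $u_{\delta,j}$ |
|---|---|---|---|
| inc | from $x_{q,0}$, length 1 | none | length 3 if $j=i$, else 2 |
| dec | from $x_{q,0}$, length 1 | from $x_{q,i}$, length 1 | length 2 if $j=i$, else 3 |
| zero | from $x_{q,i}$, length 1 | from $x_{q,0}$, length 2 | length 2 |

Each cell $v$ has a tuple $\bar z_v$, indexed like $\bar x$. For $v=g_\delta$, it has $u_{\delta,j}$ at index $(q',j)$ and $o$ elsewhere. For all other cells it is $\bar o=(o,\dots,o)$. Besides the wires, $\Gamma$ contains:

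- $\mathsf{Plan}(v,\bar z_v,s)$ for every cell $v$;
- $\mathsf{Aim}(b_\delta,g_\delta,\bar z_{g_\delta},s)$ for every brake $b_\delta$;
- $\mathsf{Aim}(v,v^\circ,\bar o,s)$ for every cell $v$ that is not a brake.

Every atom of $\Gamma$ contains a variable of $\bar y$. Inputs occur only as sources of wires, and no two wires have the same target.

**The rules.** Let $\bar s$ be $s$ repeated $|\bar y|$ times. The following rules are guarded and single-head.
$$\begin{aligned}
&(\rho_1)&\mathsf{Lit}(v)\wedge\mathsf{Aim}(v,v',\bar x,s)&\to\mathsf{Box}(v',\bar x,s,\bar s)\\
&(\rho_2)&\mathsf{Aim}(v,v',\bar x,s)\wedge\mathsf{Box}(v',\bar x,s,\bar s)&\to\mathsf{Armed}(v)\\
&(\rho_3)&\mathsf{Armed}(v)\wedge\mathsf{Plan}(v,\bar x,s)&\to\exists\bar y\;\mathsf{Box}(v,\bar x,s,\bar y)\\
&(\rho_4^\alpha)&\mathsf{Box}(v,\bar x,s,\bar y)&\to\alpha\qquad\text{for each atom }\alpha\text{ of }\Gamma\\
&(\rho_5)&\mathsf{Box}(v,\bar x,s,\bar y)\wedge\Gamma(\bar x,s,\bar y)&\to\mathsf{Done}(v)\\
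&(\rho_6)&\mathsf{Done}(v)\wedge\mathsf{Wire}(v,v')&\to\mathsf{Lit}(v')
\end{aligned}$$
Here $v$ and $v'$ are variables that do not occur in $\Gamma$.

**The databases.** Let $\star$ be a constant. A *copy* with inputs $\bar z$ is a set $\Gamma(\bar z,\star,\bar e)$, where $\bar e$ consists of fresh terms. These terms inherit the names cell, gate, decoy and so on. The database $D$ for a configuration $(q,m_1,m_2)$ contains:

- all atoms whose only term is $\star$;
- a path of wires through cells $a_0,\dots,a_{\max(m_1,m_2)}$, and the atom $\mathsf{Lit}(a_0)$;
- the atoms $\mathsf{Plan}(a_i,\bar o,\star)$ and $\mathsf{Aim}(a_i,a_i^\circ,\bar o,\star)$, for an idle constant $o$ and decoys $a_i^\circ$;
- a copy with inputs $a_0,a_{m_1},a_{m_2}$ at indices $(q,0),(q,1),(q,2)$, and $o$ elsewhere.

### 8.3 The Ideal Process

We first describe the intended behaviour, in *beats* $0,1,2,\dots$.

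- The cell $a_0$ is *lit* in beat $0$.
- A cell $v$ lit in beat $n$ *opens* in that beat, unless it is a gate whose brake is lit in a beat at most $n$. Opening creates a copy whose inputs are the tuple $\bar z_v$ in the $\mathsf{Plan}$ atom of $v$.
- The cells lit in beat $n+1$ are the targets of the wires that leave cells lit in beat $n$.

Every cell has at most one incoming wire and $a_0$ has none, so no cell is lit twice.

**Lemma 26.** *In the ideal process, no wire is created during or after a beat in which its source is lit. The process creates finitely many copies if and only if the machine halts from the given configuration.*

*Proof.* Say that a copy *encodes* $(q,m_1,m_2)$ at beat $t$ if it exists before beat $t$, its inputs $(q,0),(q,1),(q,2)$ are lit in beats $t,t+m_1,t+m_2$, and its other inputs are idle. The copy in $D$ encodes the given configuration at beat $0$.

In an encoding copy, the gates of transitions from states other than $q$ are never lit. For $\delta=(q,\mathit{op},i,q')$ there are three cases.

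- For *inc*, the gate is lit in beat $t+1$ and opens.
- For *dec*, the gate is lit in beat $t+1$ and the brake in beat $t+m_i+1$. The gate opens exactly when $m_i>0$.
- For *zero*, the gate is lit in beat $t+m_i+1$ and the brake in beat $t+2$. The gate opens exactly when $m_i=0$.

So $g_\delta$ opens exactly when $\delta$ is enabled, and then it opens in beat $t+1$. By the last column of the table, the new copy encodes the next configuration, at beat $t+3$ for *dec* and at beat $t+2$ otherwise.

A copy created by a cell other than a gate has only idle inputs, so none of its cells is ever lit. Thus every copy exists before any of its inputs is lit, which gives the first claim. Lit cells occur only on the initial path and in the encoding copies, of which there is one for each configuration in the computation. This gives the second claim. ∎

### 8.4 Every Fair Schedule Follows the Ideal Process

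**Lemma 27.** *For a fair schedule, every run from $D$ creates exactly the copies of the ideal process, up to the names of nulls, and no other nulls.*

*Proof.* Saturating $\Delta_n$ amounts to finitely many rounds $(\Delta_n,\emptyset)$, so we may assume that all $\Delta_n$ are empty.

The *stop atom* of a cell $v$ is the $\mathsf{Box}$ atom that $\rho_1$ derives from $\mathsf{Lit}(v)$ and the $\mathsf{Aim}$ atom of $v$. Its first argument is a gate or a decoy, and different cells have different stop atoms.

Call *waste* all atoms $\mathsf{Wire}(t,\star)$, and the atoms $\mathsf{Done}(t)$ for gates and decoys $t$. From a stop atom, the rules $\rho_4^\alpha$ and $\rho_5$ derive only waste and atoms over $\star$ alone. No wire leaves a gate or a decoy, so waste itself leads only to more waste and to $\mathsf{Lit}(\star)$. All triggers over $\star$ alone are blocked in $D$. We therefore ignore waste from now on.

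Put $T_0=0$. Given $T_n$, define rounds $T_n<r_1<\dots<r_6=T_{n+1}$ as follows. For $i\ne4$, the round $r_i$ is the first one after its predecessor in this list in which $\rho_i$ is scheduled. The round $r_4$ is the first one by which every $\rho_4^\alpha$ has been scheduled after $r_3$. These rounds exist by fairness.

We show by induction that $I_{T_n}$ consists of $D$ together with:

- $\mathsf{Lit}(v)$ for every cell $v$ lit in a beat at most $n$;
- the stop atom of $v$ and $\mathsf{Armed}(v)$, for every $v$ lit before beat $n$;
- an atom $\mathsf{Box}(v,\bar z_v,\star,\bar e)$, its copy $\Gamma(\bar z_v,\star,\bar e)$ and $\mathsf{Done}(v)$, for every $v$ that opened before beat $n$.

This holds for $n=0$. Assume it for $n$. Then the only unblocked triggers in $I_{T_n}$ are those of $\rho_1$ on the cells lit in beat $n$. For $\rho_6$, this uses the first claim of Lemma 26. Each stage below enables only triggers of the next stage, so the rounds in between add nothing.

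1. In round $r_1$, the stop atoms of all cells lit in beat $n$ appear.
2. In round $r_2$, exactly these cells become $\mathsf{Armed}$.
3. Just before round $r_3$, the trigger of $\rho_3$ on such a cell $v$ is blocked exactly when the stop atom of some brake has $v$ as its first argument. That is, it is blocked exactly when $v$ does not open. The other triggers cannot block one another, because their outputs have different first arguments. By (R2), all of them are applied.
4. The atom $\alpha$ of a new copy appears in the first round after $r_3$ in which $\rho_4^\alpha$ is scheduled. No other trigger produces it: it contains a null that occurs in just one $\mathsf{Box}$ atom, and different atoms of $\Gamma$ have different images in a copy. So all new copies become complete exactly in round $r_4$.
5. In round $r_5$, all cells that opened become $\mathsf{Done}$.
6. In round $r_6$, the targets of their wires become $\mathsf{Lit}$. Gates have no outgoing wires and all other lit cells open, so these targets are the cells lit in beat $n+1$.

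The wires added in stage 4 enable no trigger of $\rho_6$, since their sources have not been lit, by Lemma 26. This completes the induction. ∎

A run is finite exactly when it creates finitely many nulls. Let $D_e$ be the database for the $e$-th configuration, and let $H$ be the set of those $e$ from which the machine halts. Lemmas 26 and 27 give Theorem 8. ∎

## 9 Conclusions and Future Work

For multi-head frontier-guarded rules and a periodic schedule of rounds, one can decide before seeing the data whether the restricted chase always stops. Once the data is given, termination is undecidable even for single-head guarded rules. In particular, the size of a terminating guarded chase has no computable bound in terms of the database, although termination on all databases, under a periodic schedule, forces a linear one.

We have not determined the complexity of the problem in Theorem 7. It is also natural to ask whether one can decide that *all* fair schedules of rounds, or *some* such schedule, lead to termination on all instances. Our proof uses periodicity both to repeat chains and to bound the growth of lags. Finally, sticky rules need a different argument, because Lemma 17 depends on the frontier of a trigger lying on one side of a small shared tuple.
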